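# Nested extragradient algorithms for fixed-point problems and variational inequalities: strong convergence beyond ρ < 1 under a spectral condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumam, ur Rehman and Kumam proved that inertial extragradient iterations converge strongly to the least-norm common solution of a monotone Lipschitz variational inequality and a $\rho$-demicontractive fixed-point problem with $\rho<1$. We obtain the same conclusion for any given $\rho\ge0$, and for $L$-Lipschitz variational inequalities satisfying a weak Minty inequality with any given constant $\eta\ge0$ at the common solutions. We assume demiclosedness, Lipschitz continuity of the mapping when $\rho\ge1$, and the absence of approximate eigenvalues on certain real half-lines. The last condition is void when $\eta=0$ and $\rho\le1$. It replaces the restriction $\eta L<1$ in the literature on weak Minty problems and allows $\eta L$ to be arbitrarily large. The algorithm is explicit, needs no Lipschitz constant, and has bounded cost per iteration on each problem. For deterministic methods in infinite dimensions, we show that no point can be removed from the half-lines, and that the exponential dependence of the cost on a resolvent bound is unavoidable.

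**MSC:** 47H09; 47J10; 47J20; 47J25; 65K15

**Keywords:** Demicontractive mapping; Weak Minty inequality; Nonlinear spectrum; Strong convergence; Oracle complexity

## 1 Introduction

Common solution problems arise when an equilibrium must also satisfy a constraint that is known only through a mapping. Throughout, $\mathcal E$ is a real Hilbert space, $\mathcal D\subset\mathcal E$ is nonempty, closed and convex, and $\mathcal N,\mathcal M:\mathcal E\to\mathcal E$. The first of our two problems is

$$\text{find }\varpi^*\in\mathcal D\text{ with }\langle\mathcal N(\varpi^*),r-\varpi^*\rangle\ge0\quad\forall r\in\mathcal D.\tag{VIP}$$

Its solution set is $\mathrm{VI}(\mathcal D,\mathcal N)$. For monotone $L$-Lipschitz $\mathcal N$, the standard explicit schemes are Korpelevich's method [11],

$$r_k=P_{\mathcal D}[s_k-\hbar\mathcal N(s_k)],\qquad s_{k+1}=P_{\mathcal D}[s_k-\hbar\mathcal N(r_k)],\tag{1.1}$$

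and Tseng's method [19],

$$r_k=P_{\mathcal D}[s_k-\hbar\mathcal N(s_k)],\qquad s_{k+1}=r_k+\hbar[\mathcal N(s_k)-\mathcal N(r_k)].\tag{1.2}$$

The second problem is

$$\text{find }\varpi^*\in\mathcal E\text{ with }\mathcal M(\varpi^*)=\varpi^*.\tag{FP}$$

For a $\rho$-demicontractive $\mathcal M$, it is usually treated by the Mann step

$$s_{k+1}=(1-\sigma_k)s_k+\sigma_k\mathcal M(s_k),\qquad 0<\sigma_k<1-\rho.\tag{1.3}$$

Put $\Omega=\mathrm{VI}(\mathcal D,\mathcal N)\cap\mathrm{Fix}(\mathcal M)$. Kumam, ur Rehman and Kumam [12] combined an extragradient-type step and (1.3) with an inertial step that is shrunk towards the origin, as in Halpern's iteration [9]. Their Theorems 3.7 and 3.8 give strong convergence to $P_\Omega(0)$ when $\Omega\ne\emptyset$. They assume that $\mathcal N$ is monotone, Lipschitz and sequentially weakly continuous, that $\rho<1$, and that $I-\mathcal M$ is demiclosed at zero.

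Related work treats pseudomonotone operators [20] and quasimonotone non-Lipschitz operators [14, 21], which are directions we do not pursue. The borderline value $\rho=1$ for Lipschitz mappings goes back to Ishikawa's work on pseudocontractions [10].

The results closest to ours concern the *weak Minty inequality*

$$\langle u,x-z\rangle\ge-\eta\|u\|^2\quad\text{whenever }u\in A(x),\tag{1.4}$$

where $z$ is a zero of an operator $A$ with an $L$-Lipschitz single-valued part. For $A=I-\mathcal M$, this is demicontractivity with $\rho=1+2\eta$. Explicit methods were obtained for $\eta L<1/8$ in [4], for $\eta L<1/2$ in [15], and for $\eta L<1-1/e$ in [6]. The widest range known to us is $\eta L<1$, due to Alacaoglu, Kim and Wright [1]; see also [16].

This bound has a simple origin. One needs the resolvent $(I+\lambda A)^{-1}$ with $\lambda>\eta$, and one computes it by using the strong monotonicity of $I+\lambda A$ for $\lambda L<1$. The same reasoning allows a one-sided Lipschitz constant in place of $L$; compare [8]. Proximal methods for cohypomonotone operators [3] have no such restriction, but they take approximate resolvents as given. This leads to the following question.

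> *How far can $\rho$ and $\eta$ be increased if the least-norm common solution must be computed from evaluations of $\mathcal N$, $\mathcal M$ and $P_{\mathcal D}$ alone?*

We answer it in terms of real approximate eigenvalues.

1. Theorem 3.5 gives strong convergence under conditions $(\mathcal N1)$–$(\mathcal N5)$ below. These consist of solvability, Lipschitz continuity, demiclosedness, inequality (1.4), and the absence of approximate eigenvalues in $(-\infty,-1/\eta]$. They follow from the hypotheses of [12], and in that case our algorithm makes one Tseng step and one Mann step per iteration. They also allow $\eta L$ to be arbitrarily large, even if $L$ is a one-sided constant (Example 4.1).
2. Theorem 3.9 shows that the spectral condition is sharp. If one point of the half-line is admitted, every deterministic method can be stalled for any prescribed time in infinite dimensions, and forever in a nonseparable space.
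3. Suppose that $\eta L\le\Lambda$ and that the resolvents with parameter at most $\eta$ are $\kappa$-Lipschitz, where $\Lambda,\kappa\ge2$. Theorems 3.7 and 3.10 place the dimension-free deterministic cost of reaching a fixed small relative residual between constant multiples of $\Lambda^\kappa$ and $(5\Lambda)^{5\kappa}$.

Several ingredients are borrowed. The outer iteration is that of [12]. The acceptance test is a relative-error test of Solodov–Svaiter type [18]; such tests are used for weak Minty problems in [16]. The inner loop is a form of the classical method of continuity, which Gaponenko [7] used computationally for monotone equations, and its two-call recursion resembles a multigrid W-cycle. The lower bounds use Nemirovsky's resisting oracle [13] and the potential-theoretic view of Krylov methods [5]. The contributions are the spectral condition, an explicit algorithm that converges under it, and the two lower bounds.

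Section 2 collects definitions and two lemmas. Section 3 contains the algorithms and theorems, and Section 4 gives examples.

## 2 Preliminaries

We use the inequality

$$\|s+r\|^2\le\|s\|^2+2\langle r,s+r\rangle.\tag{2.1}$$

For a nonempty closed convex set $\mathcal C$, let $\partial\iota_{\mathcal C}$ be its normal cone operator. The projection $P_{\mathcal C}$ is nonexpansive, and $r=P_{\mathcal C}(s)$ if and only if $s-r\in\partial\iota_{\mathcal C}(r)$.

Let $A$ be a possibly set-valued operator on $\mathcal E$. Given $u\in A(x)$ and $u'\in A(x')$, we write $\Delta x=x-x'$ and $\Delta u=u-u'$. An inequality in these symbols is meant to hold for all such pairs.

**Definition 2.1** The operator $A$ is:

1. *demiclosed at zero* if $x_k\rightharpoonup x$, $u_k\in A(x_k)$ and $u_k\to0$ imply $0\in A(x)$;
2. *$\nu$-hypomonotone* if $\langle\Delta u,\Delta x\rangle\ge-\nu\|\Delta x\|^2$;
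3. *$\eta$-cohypomonotone* if $\langle\Delta u,\Delta x\rangle\ge-\eta\|\Delta u\|^2$.

For $\eta\in\mathbb R$, we denote by $W_\eta(A)$ the set of all $z\in\mathcal E$ that satisfy (1.4). This set is closed and convex, because (1.4) is a family of affine inequalities in $z$.

**Definition 2.2** Let $\rho\ge0$. The mapping $\mathcal M$ is *$\rho$-demicontractive* if

$$\|\mathcal M(x)-z\|^2\le\|x-z\|^2+\rho\|x-\mathcal M(x)\|^2\quad\forall x\in\mathcal E,\ z\in\mathrm{Fix}(\mathcal M).$$

Expanding the square shows that this means $\mathrm{Fix}(\mathcal M)\subset W_{(\rho-1)/2}(I-\mathcal M)$. We do not require $\rho<1$.

**Definition 2.3** For $s\in\mathbb R$, put

$$\gamma_A(s)=\inf_{\Delta x\ne0}\frac{\|\Delta u-s\Delta x\|}{\|\Delta x\|}.$$

The set of *real approximate eigenvalues* of $A$ is $\Sigma(A)=\{s\in\mathbb R:\gamma_A(s)=0\}$.

Such sets are standard in nonlinear spectral theory [2]. For a matrix, $\Sigma(A)$ is the set of its real eigenvalues. The following facts are immediate:

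- If $A$ is $\nu$-hypomonotone, then $\Sigma(A)\subset[-\nu,\infty)$.
- If $\mathcal M$ is $K$-Lipschitz, then $\Sigma(\mathcal M)\subset[-K,K]$.
- $\Sigma(I-\mathcal M)=1-\Sigma(\mathcal M)$.

**Lemma 2.4** *Let $A=\mathcal F+\partial\iota_{\mathcal C}$, where $\mathcal F:\mathcal E\to\mathcal E$ is $L$-Lipschitz with $L>0$, and let $\eta>0$. Then*

$$\Sigma(A)\cap(-\infty,-1/\eta]=\emptyset\tag{2.2}$$

*if and only if there is $\kappa\ge1$ such that*

$$\|\Delta x\|\le\kappa\|\Delta x+t\Delta u\|\quad\forall t\in[0,\eta].\tag{2.3}$$

*Proof* Both statements hold if $\mathcal C$ is a singleton. Otherwise $\gamma_A$ is finite and 1-Lipschitz, and (2.3) says that $t\gamma_A(-1/t)\ge1/\kappa$ on $(0,\eta]$. This implies (2.2).

Conversely, (2.2) makes the continuous function $t\mapsto t\gamma_A(-1/t)$ positive on $(0,\eta]$. Since $A$ is $L$-hypomonotone, this function is at least $1/2$ for $t\le1/(2L)$. By compactness, it has a positive infimum. □

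**Lemma 2.5** ([17]) *Let $c_k\ge0$, $e_k\in\mathbb R$ and $\varsigma_k\in(0,1)$ satisfy $\sum_k\varsigma_k=\infty$ and*

$$c_{k+1}\le(1-\varsigma_k)c_k+\varsigma_ke_k.$$

*Suppose that $\limsup_l e_{k_l}\le0$ along every subsequence with $\liminf_l(c_{k_l+1}-c_{k_l})\ge0$. Then $c_k\to0$.*

## 3 Main results

Put

$$A_1=\mathcal N+\partial\iota_{\mathcal D},\qquad A_2=I-\mathcal M,$$

so that $\Omega$ is the set of common zeros of $A_1$ and $A_2$. We work under the following conditions.

$(\mathcal N1)$ The set $\Omega$ is nonempty.

$(\mathcal N2)$ The operator $\mathcal N$ is Lipschitz, and $\Omega\subset W_{\eta_1}(A_1)$ for a given $\eta_1\ge0$.

$(\mathcal N3)$ The mapping $\mathcal M$ is $\rho$-demicontractive for a given $\rho\ge0$. If $\rho\ge1$, it is also Lipschitz.

$(\mathcal N4)$ The operators $A_1$ and $A_2$ are demiclosed at zero.

$(\mathcal N5)$ If $\eta_1>0$, then $\Sigma(A_1)\cap(-\infty,-1/\eta_1]=\emptyset$. If $\rho>1$, then $\Sigma(\mathcal M)\cap\big[\frac{\rho+1}{\rho-1},\infty\big)=\emptyset$.

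Let $\eta_2=(\rho-1)/2$. Then $\Omega\subset W_{\eta_2}(A_2)$, and the second half of $(\mathcal N5)$ is (2.2) for $(A_2,\eta_2)$. We can therefore treat both problems with one procedure. It acts on a *block*

$$(\mathcal F,\mathcal C,\eta)=(\mathcal N,\mathcal D,\eta_1)\quad\text{or}\quad(\mathcal F,\mathcal C,\eta)=(I-\mathcal M,\mathcal E,\eta_2),$$

whose operator is $A=\mathcal F+\partial\iota_{\mathcal C}$. The case $\eta<0$ occurs only in the second block. When $\eta\ge0$, we let $L>0$ be a Lipschitz constant of $\mathcal F$.

Given $\lambda>0$, $\theta\in(0,1)$ and a depth $m$, put $t_j=\lambda(1-\theta)^{m-j}$ for $0\le j\le m$. Define the *nested extragradient maps* by

$$\begin{aligned}
S_0(x,y)&=P_{\mathcal C}\big(x-t_0\mathcal F(y)\big),\\
S_j(x,y)&=S_{j-1}\big((1-\theta)x+\theta y',\,y'\big),\quad\text{where } y'=S_{j-1}\big((1-\theta)x+\theta y,\,y\big).
\end{aligned}\tag{3.1}$$

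Each level makes a prediction and a correction, as (1.1) does. Computing $S_m$ takes $2^m$ evaluations of $\mathcal F$ and $2^m$ projections.

**Algorithm 1** (Self-Adaptive Nested Extragradient Step for One Block)

The input is a point $q\in\mathcal E$. Each block has its own state, which is retained between calls.

**STEP 0:** Read $\hbar$ from the state as follows, and put $\lambda=\eta+\hbar$.

- If $\eta<0$, then $\hbar=-\eta$ always.
- If $\eta=0$, the state is a number $\hbar>0$, initially arbitrary. *Advancing* the state halves it.
- If $\eta>0$, the state is a pair of integers $(m,i)$ with $2\le i\le m$, and $\hbar=\eta/m$, $\theta=1/i$. The initial pair is $(2,2)$. *Advancing* moves to the next pair in the lexicographic list $(2,2),(3,2),(3,3),(4,2),\dots$

**STEP 1:** If $\eta\le0$, put $y=q$. If $\eta>0$, obtain $y$ by applying the map $S_m(q,\cdot)$ a total of $m$ times, starting from $q$.

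**STEP 2:** If $\eta<0$, put $r=q$ and $u=\mathcal F(q)$. Otherwise put

$$r=P_{\mathcal C}\big(q-\lambda\mathcal F(y)\big),\qquad u=\frac{q-r}{\lambda}+\mathcal F(r)-\mathcal F(y).$$

**STEP 3:** If

$$\|q-r-\lambda u\|\le\frac\hbar4\|u\|,\tag{3.2}$$

*accept* and return $q-\hbar u$. Otherwise *reject*, return $q$, and advance the state.

In every case $u\in A(r)$. For $\eta<0$, the output is the Mann step (1.3) with $\sigma_k=(1-\rho)/2$. For $\eta=0$, an accepted output is Tseng's step (1.2).

**Algorithm 2** (Inertial Nested Extragradient Method)

**STEP 0:** Choose $s_0,s_1\in\mathcal E$ and sequences $\varsigma_k\in(0,1)$, $\chi_k\ge0$ with

$$\varsigma_k\to0,\qquad\sum_k\varsigma_k=\infty,\qquad\chi_k/\varsigma_k\to0.$$

Set $k=1$.

**STEP 1:** Choose $\ell_k\ge0$ with $\ell_k\|s_k-s_{k-1}\|\le\chi_k$, and put

$$q_k=(1-\varsigma_k)\big[s_k+\ell_k(s_k-s_{k-1})\big].$$

**STEP 2:** Apply Algorithm 1 for $(\mathcal N,\mathcal D,\eta_1)$ to $q_k$. Call the output $p_k$.

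**STEP 3:** Apply Algorithm 1 for $(I-\mathcal M,\mathcal E,\eta_2)$ to $p_k$. Call the output $s_{k+1}$. Increase $k$ by one and return to **STEP 1**.

We write $(r_k^1,u_k^1)$ and $(r_k^2,u_k^2)$ for the pairs $(r,u)$ computed in the two calls. The only problem constants used by the algorithm are $\eta_1$ and $\rho$.

The first lemma shows that (3.1) computes resolvents without any monotonicity of $I+\lambda A$.

**Lemma 3.1** *Let $\mathcal F$ be $L$-Lipschitz. Suppose that $t_0L\le1/4$ and*

$$\|\Delta x+t\Delta u\|\ge5\theta\|\Delta x\|\quad\forall t\in[0,\lambda].\tag{3.3}$$

*Then, for $0\le j\le m$, the resolvent $J_j=(I+t_jA)^{-1}$ is single-valued and defined on all of $\mathcal E$, and*

$$\|S_j(x,y)-J_j(x)\|\le\tfrac14\|y-J_j(x)\|\quad\forall x,y\in\mathcal E.\tag{3.4}$$

*Proof* The inclusion $x\in y+t_0A(y)$ is equivalent to $y=S_0(x,y)$, and $S_0(x,\cdot)$ is a $\frac14$-contraction. This proves the case $j=0$.

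Suppose that the assertion holds for $j-1$, and fix $x$. By (3.3), $J_{j-1}$ is Lipschitz with constant $1/(5\theta)$. Hence

$$\Psi(y)=J_{j-1}\big((1-\theta)x+\theta y\big)$$

is a $\frac15$-contraction of $\mathcal E$. Since $t_{j-1}=(1-\theta)t_j$, we have

$$y=\Psi(y)\iff(1-\theta)(x-y)\in t_{j-1}A(y)\iff x\in y+t_jA(y).$$

Thus $y^*=J_j(x)$ exists and is unique.

Now take any $y$, and let $y'$ be as in (3.1). The induction hypothesis gives

$$\|y'-\Psi(y)\|\le\tfrac14\|y-\Psi(y)\|\le\tfrac14\cdot\tfrac65\|y-y^*\|.$$

Consequently,

$$\|y'-y^*\|\le\big(\tfrac3{10}+\tfrac15\big)\|y-y^*\|=\tfrac12\|y-y^*\|.$$

The point $S_j(x,y)$ results from applying the map $y\mapsto y'$ twice, which proves (3.4). □

**Lemma 3.2** *Consider a block in which $\mathcal F$ is $L$-Lipschitz if $\eta\ge0$, and (2.2) holds if $\eta>0$. Over any sequence of inputs, Algorithm 1 rejects only finitely often.*

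*More precisely, let $\eta>0$, let $\kappa\ge1$ satisfy (2.3), and let $\Lambda\ge\max\{1,\eta L\}$. Then the state never passes the pair $(m_*,i_*)$, where*

$$i_*=\lceil6\kappa\rceil,\qquad m_*=\lceil i_*\ln(5\Lambda)\rceil,\tag{3.5}$$

*and the hypotheses of Lemma 3.1 hold at this pair.*

*Proof* If $\eta<0$, the left side of (3.2) is zero. If $\eta=0$, it is at most $\hbar L\|q-r\|$, while $\hbar\|u\|\ge(1-\hbar L)\|q-r\|$. In that case every call is accepted once $\hbar L\le1/5$.

Let $\eta>0$ and $(m,i)=(m_*,i_*)$. Then $m\ge i\ge6\kappa\ge6$, so

$$a:=\lambda L=(1+1/m)\eta L\le\tfrac76\Lambda.$$

We first check the hypotheses of Lemma 3.1. We have

$$t_0L\le ae^{-m/i}\le\frac{a}{5\Lambda}<\frac14.$$

For $t\le\eta$, (3.3) follows from (2.3), because $1/\kappa\ge6\theta$. For $\eta\le t\le\lambda$, write

$$\Delta x+t\Delta u=\frac t\eta(\Delta x+\eta\Delta u)-\Big(\frac t\eta-1\Big)\Delta x.$$

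The norm of this vector is at least $(1/\kappa-1/m)\|\Delta x\|\ge5\theta\|\Delta x\|$, as required.

It remains to show that every input $q$ is accepted at this state. Put $y^*=(I+\lambda A)^{-1}(q)$ and $d=\|q-y^*\|$. By Lemma 3.1, $\|y-y^*\|\le4^{-m}d$. Since $y^*=P_{\mathcal C}(q-\lambda\mathcal F(y^*))$, it follows that

$$\|r-y^*\|\le a4^{-m}d,\qquad \|q-r-\lambda u\|=\lambda\|\mathcal F(r)-\mathcal F(y)\|\le a(1+a)4^{-m}d.$$

With $\delta=(1+a)^24^{-m}$, these estimates give

$$\|q-r-\lambda u\|\le\delta d,\qquad\lambda\|u\|\ge(1-\delta)d.$$

Moreover, $5(1+a)^2\le(5\Lambda)^2\le e^{m/3}\le2^m$ and $m+1\le2^m$. Hence $\delta\le1/(5(m+1))$. As $\hbar/\lambda=1/(m+1)$, we conclude that

$$\frac\hbar4\|u\|\ge\frac{(1-\delta)d}{4(m+1)}\ge\frac{d}{5(m+1)}\ge\|q-r-\lambda u\|.$$

Thus (3.2) holds. □

**Lemma 3.3** *For a block as in Lemma 3.2, every point of $W_\eta(A)$ is a zero of $A$. If $A$ is also $\eta$-cohypomonotone, then $W_\eta(A)=A^{-1}(0)$ and $A$ is demiclosed at zero.*

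*Proof* Let $z\in W_\eta(A)$. If $\eta<0$, taking $x=z$ in (1.4) gives $\mathcal F(z)=0$.

If $\eta\ge0$, then $I+\lambda A$ is surjective for some $\lambda>\eta$. For $\eta>0$ this follows from Lemmas 3.1 and 3.2. For $\eta=0$ it follows from the contraction principle with $\lambda=1/(4L)$. Write $z=x+\lambda u$ with $u\in A(x)$. Then (1.4) reads $-\lambda\|u\|^2\ge-\eta\|u\|^2$. Therefore $u=0$ and $0\in A(z)$.

Now let $A$ be $\eta$-cohypomonotone, and suppose that $x_k\rightharpoonup z$, $u_k\in A(x_k)$ and $u_k\to0$. For any $u\in A(x)$, we may pass to the limit in

$$\langle u-u_k,x-x_k\rangle\ge-\eta\|u-u_k\|^2.$$

This yields $z\in W_\eta(A)$, hence $0\in A(z)$. Constant sequences show that every zero belongs to $W_\eta(A)$. □

In particular, a monotone Lipschitz $\mathcal N$ satisfies $(\mathcal N2)$ with $\eta_1=0$, and $A_1$ is then demiclosed at zero. Thus the hypotheses of [12] imply $(\mathcal N1)$–$(\mathcal N5)$, even without weak continuity.

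**Lemma 3.4** *Let $p$ be the output of Algorithm 1 for the input $q$. Then*

$$\|p-z\|^2\le\|q-z\|^2-\tfrac12\|p-q\|^2\quad\forall z\in W_\eta(A).\tag{3.6}$$

*If the call is accepted, then also*

$$\|p-q\|=\hbar\|u\|,\qquad\|q-r\|\le(\lambda+\hbar/4)\|u\|.\tag{3.7}$$

*Proof* A rejected call has $p=q$. For an accepted call, (3.7) follows from (3.2). By (1.4) and (3.2),

$$\langle u,q-z\rangle=\langle u,r-z\rangle+\lambda\|u\|^2+\langle u,q-r-\lambda u\rangle\ge\Big(\lambda-\eta-\frac\hbar4\Big)\|u\|^2=\frac{3\hbar}4\|u\|^2.$$

Expanding $\|q-\hbar u-z\|^2$ gives (3.6). □

**Theorem 3.5** *Assume $(\mathcal N1)$–$(\mathcal N5)$. Then $\Omega$ is closed and convex, and every sequence $\{s_k\}$ produced by Algorithm 2 converges strongly to $\varpi^*=P_\Omega(0)$. The number of evaluations of $\mathcal N$, $\mathcal M$ and $P_{\mathcal D}$ in iteration $k$ is bounded independently of $k$.*

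*Proof* The last assertion follows from Lemma 3.2.

**Claim 1: The set $\Omega$ is closed and convex.**

By $(\mathcal N2)$ and $(\mathcal N3)$, $\Omega$ is contained in the closed convex set $W_{\eta_1}(A_1)\cap W_{\eta_2}(A_2)$. Lemma 3.3 gives the reverse inclusion. Hence $\varpi^*$ is well defined, and

$$\langle\varpi^*,\varpi^*-z\rangle\le0\quad\forall z\in\Omega.\tag{3.8}$$

**Claim 2: For $k\ge1$, the points $s_k$ and $q_k$ lie within distance $R$ of $\varpi^*$, where**

$$R=\max\Big\{\|s_1-\varpi^*\|,\ \|\varpi^*\|+\sup_k\frac{\chi_k}{\varsigma_k}\Big\}.\tag{3.9}$$

We have

$$q_k-\varpi^*=(1-\varsigma_k)(s_k-\varpi^*)+\big[(1-\varsigma_k)\ell_k(s_k-s_{k-1})-\varsigma_k\varpi^*\big].\tag{3.10}$$

The bracket has norm at most $\varsigma_kR$. Two applications of (3.6) therefore give

$$\|s_{k+1}-\varpi^*\|\le\|q_k-\varpi^*\|\le(1-\varsigma_k)\|s_k-\varpi^*\|+\varsigma_kR.$$

The claim follows by induction.

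**Claim 3: For all $k\ge1$,**

$$c_{k+1}+D_k\le(1-\varsigma_k)c_k+\varsigma_ke_k\quad\text{and}\quad e_k\le2R^2,\tag{3.11}$$

where

$$\begin{gathered}
c_k=\|s_k-\varpi^*\|^2,\qquad D_k=\tfrac12\|p_k-q_k\|^2+\tfrac12\|s_{k+1}-p_k\|^2,\\
e_k=2R\frac{\chi_k}{\varsigma_k}+2\langle\varpi^*,\varpi^*-q_k\rangle.
\end{gathered}$$

Indeed, (3.6) gives $c_{k+1}+D_k\le\|q_k-\varpi^*\|^2$. Applying (2.1) to (3.10) and using Claim 2 bounds the right side by $(1-\varsigma_k)^2c_k+\varsigma_ke_k$. The bound on $e_k$ follows from Claim 2 and (3.9).

**Claim 4: The sequence $\{c_k\}$ tends to zero.**

Take a subsequence with $\liminf_l(c_{k_l+1}-c_{k_l})\ge0$. By (3.11),

$$0\le D_{k_l}\le c_{k_l}-c_{k_l+1}+2R^2\varsigma_{k_l},$$

so $D_{k_l}\to0$. By Lemma 3.2, both states are eventually constant and all later calls are accepted. Hence (3.7) gives

$$u_{k_l}^j\to0,\qquad r_{k_l}^j-q_{k_l}\to0\qquad(j=1,2).$$

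Since $u_k^j\in A_j(r_k^j)$, condition $(\mathcal N4)$ places every weak cluster point of the bounded sequence $\{q_{k_l}\}$ in $\Omega$. Now (3.8) and $\chi_k/\varsigma_k\to0$ imply $\limsup_le_{k_l}\le0$. Lemma 2.5 finishes the proof. □

The following special case does not mention spectra.

**Corollary 3.6** *Let $\Omega\ne\emptyset$, and let $\mathcal N$ be monotone and Lipschitz. Let $\mathcal M$ be $K$-Lipschitz with $K>1$ and $\rho$-demicontractive, with $I-\mathcal M$ demiclosed at zero. If*

$$\rho<\frac{K+1}{K-1},$$

*then Algorithm 2 with $\eta_1=0$ converges strongly to $P_\Omega(0)$.*

*Proof* In view of Lemma 3.3, only $(\mathcal N5)$ for $\rho>1$ needs checking. In that case the hypothesis is equivalent to $K<(\rho+1)/(\rho-1)$, and $\Sigma(\mathcal M)\subset[-K,K]$. □

We next count evaluations.

**Theorem 3.7** *Assume $(\mathcal N1)$–$(\mathcal N5)$ with $\eta_1>0$ and $\rho\ne1$. Let $\Lambda,\kappa\ge1$ be such that $\eta L\le\Lambda$ and (2.3) hold for each block with $\eta>0$. Take $\varsigma_k=1/(k+1)$, let $R$ be given by (3.9), and let $0<\varepsilon\le1$. Then, within*

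$$C(5\Lambda)^{5\kappa}\varepsilon^{-2}$$

*evaluations and projections, where $C$ is an absolute constant, Algorithm 2 completes an iteration $k$ with*

$$|\eta_j|\,\|u_k^j\|\le\varepsilon R,\qquad\|r_k^j-q_k\|\le3\varepsilon R\qquad(j=1,2).$$

*Proof* Let $m_*$ be as in (3.5), and put $n=\lceil12m_*^2/\varepsilon^2\rceil$. Summing (3.11) gives

$$\sum_{k=n}^{2n-1}D_k\le3R^2.$$

By Lemma 3.2, the two blocks together reject at most $m_*^2\le n/2$ times. Hence some $k\in[n,2n)$ has both calls accepted and $D_k\le6R^2/n$.

The step sizes at this iteration satisfy $|\eta_j|/m_*\le\hbar_j\le|\eta_j|$. Therefore

$$\eta_j^2\|u_k^j\|^2\le2m_*^2D_k\le\varepsilon^2R^2.$$

The bounds on $r_k^j-q_k$ follow from (3.7), because $\lambda_j+\hbar_j/4\le2|\eta_j|$.

Each call uses at most $m_*2^{m_*}+2$ evaluations, and no more projections than that. The total cost is thus $O(m_*^32^{m_*}\varepsilon^{-2})$. Since $\ln2<5/7$ and $m_*\le7\kappa\ln(5\Lambda)+1$, we have

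$$m_*^32^{m_*}=O(e^{5m_*/7})=O\big((5\Lambda)^{5\kappa}\big).\qquad\square$$

We now turn to lower bounds. It suffices to consider an equation $\mathcal F(x)=0$ with $\mathcal D=\mathcal E$. If $\mathcal F$ is $\eta$-cohypomonotone, this is a common solution problem in either of two ways:

$$(\mathcal N,\mathcal M,\eta_1,\rho)=(\mathcal F,I,\eta,0)\quad\text{or}\quad(\mathcal N,\mathcal M,\eta_1,\rho)=(0,I-\mathcal F,0,1+2\eta).\tag{3.12}$$

A *deterministic method* chooses each point $x_j\in\mathcal E$ as an arbitrary function of $\mathcal F(x_1),\dots,\mathcal F(x_{j-1})$. It may know all constants of the problem class, and its outputs are counted among the $x_j$. A *span method* satisfies $x_j\in\mathrm{span}\{\mathcal F(x_l):l<j\}$. When started at zero on (3.12), Algorithm 2 and the algorithms of [12] are span methods.

The next lemma is the resisting-oracle argument of [13].

**Lemma 3.8** *Let $\mathcal E$ be infinite-dimensional, let $\mathcal X$ be a Hilbert space isometric to it, and let $G:\mathcal X\to\mathcal X$. Suppose that $X_0\subset\dots\subset X_{2n}$ are subspaces with $\dim X_l=l$, and that $G(X_l)\subset X_{l+1}$ for $l<2n$. Then, for every deterministic method, there is a surjective linear isometry $V:\mathcal X\to\mathcal E$ such that the method applied to $VGV^{-1}$ has $x_1,\dots,x_n\in VX_{2n}$.*

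*If the chain of subspaces is infinite and $\mathcal E$ is nonseparable, one $V$ serves for all $n$.*

*Proof* Suppose that $V$ has been defined on $X_{2j-2}$, with $x_l\in VX_{2l-1}$ for $l<j$. The answers $VGV^{-1}x_l$ for $l<j$ are then determined, and so is $x_j$. Extend $V$ isometrically to $X_{2j-1}$ so that its range contains $x_j$. Then extend it isometrically to $X_{2j}$ in any way.

After $n$ steps, the orthogonal complements of the domain and the range have the same Hilbert dimension, so $V$ extends to a surjective isometry. In a nonseparable space, the same is true after countably many steps. □

**Theorem 3.9** *Let $\mathcal E$ be infinite-dimensional, $\eta>0$ and $\nu\ge1/\eta$. Consider the maps*

$$\mathcal F(x)=\nu U(x-p),$$

*where $U$ is a surjective linear isometry and $\|p\|=1$. Each is $\nu$-Lipschitz, weakly continuous, demiclosed at zero and $\eta$-cohypomonotone. Its only zero is $p$, and $\Sigma(\mathcal F)\subset\{-\nu,\nu\}$. Moreover:*

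1. *For every deterministic method and every $n$, some such map gives $\langle x_j,p\rangle=0$ for all $j\le n$.*
2. *If $\mathcal E$ is nonseparable, then for every deterministic method some such map gives $\langle x_j,p\rangle=0$ for all $j$.*
3. *One such map gives $\langle x_j,p\rangle=0$ for all $j$ and all span methods.*

*In each case, $\|x_j-p\|\ge1$ for the indices concerned.*

*Proof* The listed properties hold because $\mathcal F$ is affine and $\|\Delta u\|=\nu\|\Delta x\|$.

Let $\mathcal X=\ell^2(\mathbb Z)\oplus\mathcal E$, and let $\{f_l\}$ be the standard basis of the first summand. Define $U_0f_l=f_{l+1}$, and let $U_0$ be the identity on the second summand. This is the familiar shift example for the stagnation of Krylov methods. Put

$$G(x)=\nu U_0(x-f_0),\qquad X_l=\mathrm{span}\{f_1,\dots,f_l\}.$$

Then $G(X_l)\subset X_{l+1}$ and $f_0\perp X_l$ for all $l$. Lemma 3.8 gives assertions 1 and 2, with $p=Vf_0$. For assertion 3, fix any surjective linear isometry $V:\mathcal X\to\mathcal E$. By induction, a span method applied to $VGV^{-1}$ has $x_j\in VX_{j-1}$. □

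Through (3.12), these problems satisfy $(\mathcal N1)$–$(\mathcal N4)$ and violate $(\mathcal N5)$ at only one point, which can be prescribed arbitrarily. Hence no point can be removed from either half-line in $(\mathcal N5)$.

With $\nu=K-1$ and $\eta=1/\nu$, the mapping $I-\mathcal F$ is $K$-Lipschitz and $\frac{K+1}{K-1}$-demicontractive. The strict inequality in Corollary 3.6 is therefore sharp in the same sense.

Nonseparability is needed in assertion 2. In a separable space, the coordinates of $p$ can be recovered one at a time from $\langle p,f\rangle=-\nu^{-2}\langle\mathcal F(0),\mathcal F(f)-\mathcal F(0)\rangle$.

The last theorem shows that a cost exponential in $\kappa$ is forced even when $(\mathcal N5)$ holds.

**Theorem 3.10** *Let $\mathcal E$ be infinite-dimensional, $\eta>0$, $\Lambda\ge2$ and $\kappa\ge2$. Let $n$ be an integer with $1\le n\le\Lambda^\kappa/100$. For every deterministic method there is an affine map $\mathcal F$, with a unique zero $p$ of norm one, such that*

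$$\|\Delta x\|\le\eta\|\Delta u\|\le\Lambda\|\Delta x\|,\qquad\|\Delta x\|\le\kappa\|\Delta x+t\Delta u\|\quad\forall t\ge0,\tag{3.13}$$

*and*

$$\eta\|\mathcal F(x_j)\|\ge\|x_j-p\|\ge\tfrac12\qquad(j\le n).$$

*Both problems in (3.12) satisfy $(\mathcal N1)$–$(\mathcal N5)$ for this map.*

*Proof* Put $N=2n$ and $\alpha=\pi/(3\kappa)\le\pi/6$. By concavity of the sine, $\sin\alpha\ge1/\kappa$. Let

$$Z=\{\zeta\in\mathbb C:1\le|\zeta|\le\Lambda,\ |\arg(-\zeta)|\ge\alpha\}.$$

This is an annulus from which a narrow channel around the negative real axis has been removed.

**Claim 1: Every complex polynomial $Q$ of degree at most $N$ satisfies $|Q(0)|\le2\max_Z|Q|$.**

Normalize so that $|Q|\le1$ on $Z$. The set $Z$ contains the disc with center $3\Lambda/4$ and radius $\Lambda/4$. The maximum principle for $Q(\zeta)/(\zeta-3\Lambda/4)^N$ outside this disc gives $|Q(\zeta)|\le7^N$ for $|\zeta|\le\Lambda$. Put

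$$b=N\ln7,\qquad M=\max\Big\{0,\max_{|\zeta|\le1}\ln|Q(\zeta)|\Big\}.$$

The closed channel consists of the points $\zeta=-\tau e^{\mathrm i\phi}$ with $1\le\tau\le\Lambda$ and $|\phi|\le\alpha$. On it, the function

$$H(\zeta)=2\big(b(\tau/\Lambda)^\kappa+M\tau^{-\kappa}\big)\cos(\kappa\phi)$$

is harmonic, and $\cos(\kappa\phi)\ge1/2$. Thus $H\ge b$ on the outer arc, $H\ge M$ on the inner arc, and $H\ge0$ on the two sides, which lie in $Z$. Since $\ln|Q|$ is subharmonic, $\ln|Q|\le H$ throughout the channel.

The circle $|\zeta|=4^{1/\kappa}$ has radius in $(1,\Lambda]$, so it is covered by the channel and $Z$. On this circle we therefore have $\ln|Q|\le8b\Lambda^{-\kappa}+M/2$. The maximum principle gives $M\le8b\Lambda^{-\kappa}+M/2$, whence

$$M\le32(\ln7)\,n\Lambda^{-\kappa}\le0.32\ln7<\ln2.$$

**Claim 2: There is a probability measure $\mu$ on $Z$ with $|Q(0)|\le2\|Q\|_{L^2(\mu)}$ for all such $Q$.**

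By Claim 1 and the Hahn–Banach and Riesz theorems, there is a complex measure $\mu'$ on $Z$, of total variation at most 2, such that $Q(0)=\int Q\,d\mu'$ whenever $\deg Q\le N$. Taking $Q=1$ shows that $\mu'\ne0$. Normalize $|\mu'|$ to obtain $\mu$, and apply the Cauchy–Schwarz inequality.

The support of $\mu$ has more than $N$ points. Otherwise, since $0\notin Z$, some polynomial of degree at most $N$ would vanish on the support but not at zero.

**Claim 3: The measure $\mu$ yields the required map.**

Regard $\mathcal X=L^2(\mu;\mathbb C)\oplus\mathcal E$ as a real Hilbert space. It is isometric to $\mathcal E$, because the first summand is separable. Let $B$ be multiplication by $\zeta/\eta$ on the first summand and by $1/\eta$ on the second. Put $G(x)=B(x-\mathbf 1)$, where $\mathbf 1$ is the constant function in the first summand.

For $\zeta\in Z$ and $t\ge0$, we have $1\le|\zeta|\le\Lambda$ and $|1+t\zeta|\ge\sin\alpha\ge1/\kappa$. Since $1\in Z$, the map $G$ satisfies (3.13).

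Let $X_l$ be the real span of $\zeta,\dots,\zeta^l$. The size of the support of $\mu$ gives $\dim X_l=l$ for $l\le N$, and clearly $G(X_l)\subset X_{l+1}$. If $x\in X_N$, then $\mathbf 1-x$ is a polynomial with value one at zero, so $\|x-\mathbf 1\|\ge1/2$ by Claim 2. Lemma 3.8 now supplies $\mathcal F=VGV^{-1}$ and $p=V\mathbf 1$.

Finally, (3.13) makes $\mathcal F$ Lipschitz and $\eta$-cohypomonotone. Conditions $(\mathcal N1)$–$(\mathcal N5)$ follow from Lemmas 2.4 and 3.3. □

For comparison, apply Theorem 3.7 to the first problem in (3.12), with $s_0=s_1=0$, $\chi_k=0$ and $\varepsilon=1/3$. For every map that satisfies (3.13) and has a zero $p$ of norm one, Algorithm 2 finds a point within $1/3$ of $p$ in $O((5\Lambda)^{5\kappa})$ evaluations. The optimal exponent of $\Lambda$ therefore has order $\kappa$.

## 4 Illustrations

The following examples are verified analytically. No numerical experiments are reported.

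*Example 4.1* (Arbitrarily large $\eta L$ and $\rho$.) Regard $X=L^2([0,1];\mathbb C)$ as a real Hilbert space, and let $\mathcal E=X\times X$. Take a nonempty bounded closed convex set $\mathcal K\subset X$, a number $b>1$, and $\omega=e^{3\pi\mathrm i/4}$. Define

$$\mathcal F(x,y)=(v,w),\qquad v=x-P_{\mathcal K}(x),\qquad w=\omega y+b|v|,$$

where $|v|$ is the pointwise modulus. This map is Lipschitz, and its zero set is $\mathcal K\times\{0\}$.

The map $x\mapsto v$ is monotone and nonexpansive, and $\|\Delta y\|\le\|\Delta w\|+b\|\Delta v\|$. Hence

$$\langle\Delta v,\Delta x\rangle+\langle\Delta w,\Delta y\rangle\ge-(1+b/2)\big(\|\Delta v\|^2+\|\Delta w\|^2\big).$$

Thus $\mathcal F$ is $\eta$-cohypomonotone with $\eta=1+b/2$. For $s>0$ we have $|\omega+s|\ge1/\sqrt2$, and so

$$\|\Delta x\|\le s^{-1}\|\Delta v+s\Delta x\|,\qquad\|\Delta y\|\le\sqrt2\big(\|\Delta w+s\Delta y\|+b\|\Delta x\|\big).$$

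It follows that $\Sigma(\mathcal F)$ contains no negative number. By Lemma 3.3, Theorem 3.5 applies to both problems in (3.12), for every $b$.

A better choice of constants does not bring this example into the earlier range. Fix any zero $(c,0)$. Given $x$, choose $y$ so that $w=\bar\omega|v|$. Then $y=\bar\omega w-bw$ and $\|w\|=\|v\|$. For large $\|x\|$,

$$\langle\mathcal F(x,y),(x-c,y)\rangle=\Big(1-\frac1{\sqrt2}-b\Big)\|v\|^2+O(\|v\|)\le-\frac{b-1}2\|\mathcal F(x,y)\|^2.$$

So (1.4), even at a single zero, requires $\eta\ge(b-1)/2$. Likewise, $I-\mathcal F$ is not $\rho$-demicontractive for any $\rho<b$. Varying only $y$ shows that every Lipschitz or hypomonotonicity constant of $\mathcal F$ is at least $1/\sqrt2$. The product of any such constant with $\eta$ therefore tends to infinity with $b$.

The algorithms of [12] can diverge here. Take $\mathcal D=\mathcal E$, $\mathcal N=\mathcal F$, $\mathcal M=I$, $0\in\mathcal K$, $\ell_k=0$, and $s_1=(0,y)$ with $y\ne0$. Each iteration multiplies the second component by

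$$(1-\varsigma_k)(1-\hbar_k\omega+\hbar_k^2\omega^2),$$

whose real part is $(1-\varsigma_k)(1+\hbar_k/\sqrt2)$. Their step sizes are bounded away from zero, so $\|s_k\|\to\infty$.

*Example 4.2* (A Jacobian test.) Let $\mathcal F:\mathbb R^n\to\mathbb R^n$ be Lipschitz and $C^1$, and let $\mathcal J$ be the closure of its set of Jacobians. Suppose that $s\in\mathbb R$ is not an eigenvalue of any matrix in $\mathcal J$. By compactness, the matrices $(\mathcal F'(x)-sI)^{-1}$ are uniformly bounded.

Hadamard's theorem states that a $C^1$ self-map of $\mathbb R^n$ with uniformly bounded inverse Jacobians is a diffeomorphism. Hence $\mathcal F-sI$ has a Lipschitz inverse, and $s\notin\Sigma(\mathcal F)$. For such maps, (2.2) therefore holds whenever no matrix in $\mathcal J$ has a real eigenvalue at most $-1/\eta$. Nonreal eigenvalues may have arbitrarily negative real parts.

*Example 4.3* (Box constraints.) Let $\mathcal D\subset\mathbb R^n$ be a product of closed intervals. Let $\mathcal N$ be a Lipschitz uniform $P$-function, meaning that for some $c>0$,

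$$\max_j\,(x_j-x_j')\big(\mathcal N_j(x)-\mathcal N_j(x')\big)\ge c\|x-x'\|^2\quad\forall x,x'\in\mathcal D.$$

Such an operator need not be monotone. The normal cone of $\mathcal D$ is monotone in each coordinate. For the operator $A_1$ and every $s\ge0$, a maximizing index $j$ therefore satisfies

$$\Delta x_j(\Delta u_j+s\Delta x_j)\ge c\|\Delta x\|^2.$$

Consequently, $\|\Delta u+s\Delta x\|\ge c\|\Delta x\|$. This shows that $\Sigma(A_1)\subset(0,\infty)$, and the case $s=0$ shows that $A_1$ is $(1/c)$-cohypomonotone. By Lemma 3.3, all requirements on $A_1$ hold with $\eta_1=1/c$, however large $L/c$ may be.

## 5 Conclusion

Strong convergence to the least-norm common solution requires neither monotonicity nor $\rho<1$. Under $(\mathcal N1)$–$(\mathcal N4)$, it is enough to exclude approximate eigenvalues from one real half-line for each operator, and Theorem 3.9 shows that neither half-line can be reduced.

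The algorithm needs $\eta_1$ and $\rho$ as inputs, and we claim no gain in speed over [1, 16] in their range $\eta L<1$. The exact exponent between the bounds of Theorems 3.7 and 3.10 remains undetermined, as does the extension of the lower bounds to general randomized methods.

## References

1. Alacaoglu, A., Kim, D., Wright, S.J.: Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. In: Proc. ICML (2024)
2. Appell, J., De Pascale, E., Vignoli, A.: Nonlinear Spectral Theory. de Gruyter, Berlin (2004)
3. Combettes, P.L., Pennanen, T.: Proximal methods for cohypomonotone operators. SIAM J. Control Optim. **43**, 731–742 (2004)
4. Diakonikolas, J., Daskalakis, C., Jordan, M.I.: Efficient methods for structured nonconvex-nonconcave min-max optimization. In: Proc. AISTATS (2021)
5. Driscoll, T.A., Toh, K.-C., Trefethen, L.N.: From potential theory to matrix iterations in six steps. SIAM Rev. **40**, 547–578 (1998)
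6. Fan, Y., Li, Y., Chen, B.: Weaker MVI condition: extragradient methods with multi-step exploration. In: Proc. ICLR (2024)
7. Gaponenko, Yu.L.: The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator. USSR Comput. Math. Math. Phys. **26** (1986)
8. Grimmer, B., Lu, H., Worah, P., Mirrokni, V.: The landscape of the proximal point method for nonconvex–nonconcave minimax optimization. Math. Program. **201**, 373–407 (2023)
9. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
10. Ishikawa, S.: Fixed points by a new iteration method. Proc. Am. Math. Soc. **44**, 147–150 (1974)
11. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Matecon **12**, 747–756 (1976)
12. Kumam, W., ur Rehman, H., Kumam, P.: A new class of computationally efficient algorithms for solving fixed-point problems and variational inequalities in real Hilbert spaces. J. Inequal. Appl. **2023** (2023)
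13. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complex. **8**, 153–175 (1992)
14. Peng, J.-W., Luo, J.-J., Adamu, A.: A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces. arXiv:2601.10370 (2026)
15. Pethick, T., Latafat, P., Patrinos, P., Fercoq, O., Cevher, V.: Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. In: Proc. ICLR (2022)
16. Pethick, T., Mavrothalassitis, I., Cevher, V.: Efficient interpolation between extragradient and proximal methods for weak MVIs. In: Proc. ICLR (2025)
17. Saejung, S., Yotkaew, P.: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742–750 (2012)
18. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
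19. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
20. Uzor, V.A., Alakoya, T.O., Mewomo, O.T.: Strong convergence of a self-adaptive inertial Tseng's extragradient method for pseudomonotone variational inequalities and fixed point problems. Open Math. **20** (2022). doi:10.1515/math-2022-0030
21. Wang, M., Liu, H., Yang, J.: Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators. arXiv:2506.07349 (2025)
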